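\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,booktabs,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbbm 1\{#1\}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ESS}{\mathrm{ESS}}

\begin{document}

\title{Optimal Second-Order Coverage under Distribution Shift from Uniformly Random Pseudo-Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal prediction loses coverage when features are corrupted, and existing bounds on this loss are linear in the shift. We show that unlabeled target data can cancel the linear term. The method pseudo-calibrates with uniformly random labels at a level tuned on the source. It needs no density ratio and no knowledge of the shift. For a shift of size $\delta$, its coverage gap is of order $\delta(\epsilon+\delta)$ up to sampling error. When the corruption does not look at the label, $\epsilon^2$ is the excess Brier loss of the classifier. No label-free method improves on this rate without paying for it in set size. For Bayes scores on any regular source, the method attains the exact optimal constant among procedures that are not given the shift radius, and uniform pseudo-labels are essentially the only ones that reach second order. Source-only calibration, density-ratio weighting, and pseudo-labels drawn from the true source posterior all remain first order.
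\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onformal} prediction (CP) turns a classifier into a set predictor with a prescribed coverage probability, as long as calibration and test data are exchangeable~\cite{vovk}. When they are not, the remedy depends on the shift. If $P_{Y|X}$ is preserved, calibration scores can be reweighted~\cite{tibshirani}, and doubly robust methods reduce the error to a product of two estimation errors~\cite{yang,qiu}. Noise, blur, and sensor drift change $P_{Y|X}$, so these results do not cover them. Robust methods handle such perturbations by enlarging every set according to a known radius~\cite{gendler,long}.

Unlabeled target inputs are usually available, and several methods use them to move the threshold, through entropy~\cite{kasa} or quantiles of the top confidence~\cite{yilmaz}. General guarantees, where they exist, are first order. Correia and Louizos~\cite{correia} bound the coverage gap by a multiple of a Wasserstein distance between score distributions. Doula~\cite{doula} lowers the miscoverage level by a Kolmogorov--Smirnov distance, and shows that useful label-free coverage requires some assumption on the shift.

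Our starting point is the work of Siahkali, Verma, and Gupta~\cite{siahkali} on pseudo-calibration under label-conditional shift of radius $\rho$. For hard pseudo-labels, they bound the coverage deficit by the source ramp loss \emph{plus} a multiple of $\rho$. They then replace uncertain pseudo-labels by uniformly random ones, which raises coverage but does not ensure the nominal level. Their work leaves open which pseudo-labels should be used, and how accurate label-free calibration can be.

We answer both questions for small shifts. The clue is an observation in~\cite{siahkali}: hard pseudo-calibration has the same expected set size under every shift. We show that expected size is the right quantity to conserve. Conserving it at a general level amounts to making \emph{all} pseudo-labels uniformly random and tuning the calibration level on the source.

Several ingredients are known. Posterior level sets are the smallest sets with given coverage~\cite{sadinle}. Denis and Hebiri~\cite{denis} fix the expected size with unlabeled data in the absence of shift, and our identity~\eqref{eq:key} is a two-domain version of their excess-risk formula. The squaring of errors near a level set underlies fast rates for plug-in classifiers~\cite{audibert}, and our rank transfer is a form of quantile normalization~\cite{bolstad}. To our knowledge, the resulting coverage guarantees under shift, their optimality, and the uniqueness of the method are new.

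We make three contributions. First, we prove a finite-sample, dimension-free bound in which classifier error and shift \emph{multiply} (Theorem~\ref{thm:total}), and we obtain nominal coverage at a correspondingly small cost in size (Theorem~\ref{thm:level}). Second, we prove matching lower bounds for all label-free procedures, in the worst case (Theorem~\ref{thm:minimax}) and with the exact constant at every regular source (Theorem~\ref{thm:exact}). Third, we show that essentially no other pseudo-labels reach second order (Theorem~\ref{thm:unique}).

\section{Background and Problem Formulation}

\paragraph{Conformal Prediction}
Let $P$ be a source law on $\mathbb R^d\times[K]$, and let $p:\mathbb R^d\to[0,1]^K$ be a fixed confidence map, with score $s(x,y)=-p_y(x)$. The entries of $p$ need not sum to one. Our procedure uses only ranks, so any real score fits this form after a strictly monotone transformation. For the margin score of~\cite{siahkali}, one can take $p_y$ to be a logistic function of the margin.

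Given $n$ i.i.d.\ labeled source examples, put $k=\lceil(1-\alpha)(n+1)\rceil$. Let $\hat t_\alpha$ be the $k$th largest true-label confidence, with $\hat t_\alpha=0$ if $k=n+1$. Source calibration outputs $\{y:p_y(x)\ge\hat t_\alpha\}$. At a threshold $t$, the source coverage and expected set size (ESS) are
\[
F(t)=P\{p_Y(X)\ge t\},\quad N(t)=\textstyle\sum_yP\{p_y(X)\ge t\}.
\]

\begin{assumption}\label{as:density}
Under $P$, $p_Y(X)$ has a density bounded by $C_s$.
\end{assumption}

This is the constant used in~\cite{correia,siahkali}. The assumption implies $\E F(\hat t_\alpha)=k/(n+1)$.

\paragraph{Distribution shift measure}
A \emph{shift} is a joint law of $(X,X',Y)$ with $(X,Y)\sim P$. The target law $Q$ is that of $(X',Y)$. The shift has \emph{radius at most $\rho$} if $\|X'-X\|_2\le\rho$ a.s. This is the model of~\cite{siahkali}, with equal label marginals and class-conditional $W_\infty$ distances at most $\rho$.

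We call it a \emph{sensing shift} if $X'$ and $Y$ are conditionally independent given $X$. Every random transformation of the input is a sensing shift, including the synthetic corruptions in~\cite{siahkali}. In general $Q_{Y|X}\ne P_{Y|X}$, and $Q_X$ may be singular with respect to $P_X$.

\paragraph{Problem Considered}
Besides the calibration sample, we observe $m$ reference inputs $X^r_1,\dots,X^r_m$ from $P_X$ and a batch $X'_1,\dots,X'_m$ of target inputs. The batch comes from i.i.d.\ triples $(X_j,X'_j,Y_j)$ in which $X_j$ and $Y_j$ are hidden. All draws are independent. The last triple is the test point, and we drop its index.

Target inputs are scored by a map $p'$ with values in $[0,1]^K$. The default is $p'=p$. We also allow $p'$ to be adapted using the reference inputs and the batch, provided that the batch is treated symmetrically.

Let $\eta_y(x)=P(Y=y\mid X=x)$ and $\pi_y=\Pr(Y=y\mid X,X')$. Define
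\[
\delta^2=\E\|p'(X')-p(X)\|_2^2,\qquad \epsilon^2=\E\|p(X)-\pi\|_2^2 .
\]
If $p'=p$ is $L$-Lipschitz, then $\delta^2\le L^2\E\|X'-X\|_2^2$, so unbounded noise is allowed.

Let $L_B(p)=\E\|p(X)-\mathbf 1_Y\|_2^2$ be the source Brier loss, where $\mathbf 1_Y$ is the one-hot label. Jensen's inequality gives $\epsilon^2\le L_B(p)$ for every shift. For a sensing shift, $\pi=\eta(X)$ and
\[
\epsilon^2=L_B(p)-L_B(\eta).
\]
This is the \emph{excess} loss. It vanishes for the Bayes classifier, however noisy the labels are.

Write $\Cov(\alpha)$ for the marginal target coverage of a procedure run at level $\alpha$. Following~\cite{correia}, its total coverage gap is $\Delta=\int_0^1|\Cov(\alpha)-(1-\alpha)|\,d\alpha$. For source calibration, the bound of~\cite{correia} gives $\Delta\le C_s\delta+O(1/n)$.

\section{Analytical Results}

We give the procedure and its guarantees first, and then the lower bounds. Proofs are deferred to the appendix.

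\subsection{Uniform Pseudo-Calibration}

Algorithm~\ref{alg:upc} counts the labels that source calibration outputs on the reference inputs, and outputs the same number on the target batch. The $mK$ pooled target confidences form the empirical law of the confidence of a uniformly random pseudo-label. Step~3 is therefore pseudo-calibration with such labels at the source-tuned level $J/(mK)$.

\begin{algorithm}[t]
\caption{Uniform Pseudo-Calibration (UPC)}
\label{alg:upc}
\begin{algorithmic}[1]\small
\REQUIRE Labeled source sample, reference inputs $X^r_{1:m}$, target inputs $X'_{1:m}$, maps $p,p'$, level $\alpha$.
\STATE Compute the split-conformal threshold $\hat t_\alpha$ on the source.
\STATE Count $J=\#\{(j,y):p_y(X_j^r)\ge\hat t_\alpha\}$.
\STATE Rank the $mK$ pairs $(j,y)$ by decreasing $p'_y(X'_j)$, breaking ties uniformly at random. For input $X'_j$, return the labels $y$ such that $(j,y)$ has rank at most $J$.
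\end{algorithmic}
\end{algorithm}

Let $a$ and $a^\circ$ be the vectors of the $mK$ values $p_y(X^r_j)$ and $p_y(X_j)$, each sorted in decreasing order. Set
\[
\zeta_m^2=\tfrac1m\E\|a-a^\circ\|_2^2,\qquad \bar\delta=2\delta+\zeta_m .
\]
The sampling error $\zeta_m$ depends only on the source. Define $\bar p_y=a_i$, where $i$ is the rank of the pair $(m,y)$ in Step~3. The UPC set at the test point is then $\{y:\bar p_y\ge\hat t_\alpha\}$.

\begin{lemma}\label{lem:rank}
For every shift:
\begin{enumerate}[$(i)$]
\item $\sum_y\Pr\{\bar p_y\ge t\}=N(t)$ for all $t$.
\item $\E\|\bar p-p(X)\|_2^2\le\bar\delta^2$.
\item If $\sum_yp_y\le M$, then $\zeta_m^2\le M\sqrt{2/m}$. If, for an independent uniform label $U$, the variable $p_U(X)$ is supported on an interval and has density at least $b$ there, then $\zeta_m^2\le K/(3b^2m)$.
\end{enumerate}
\end{lemma}

Let $D(t)=\Pr\{\bar p_Y\ge t\}-F(t)$. By part~$(i)$, for every $\lambda\in\mathbb R$,
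\begin{equation}\label{eq:key}
D(t)=\sum_y\E\big[(\pi_y-\lambda)(\ind{\bar p_y\ge t}-\ind{p_y(X)\ge t})\big].
\end{equation}
On average, each label that leaves the set is replaced by one that enters. Both have confidence near $t$, so for a good classifier both are correct with probability near $t$. Taking $\lambda=t$ shows that their effects cancel to first order.

\subsection{Coverage Gap Upper Bounds}

\begin{theorem}\label{thm:total}
Under Assumption~\ref{as:density}, for every shift and all $n,m\ge1$, UPC satisfies
\begin{equation}\label{eq:main}
\Delta\le C_s\,\bar\delta\Big(\epsilon+\frac{\bar\delta}{2}\Big)+\frac1{2(n+1)} .
\end{equation}
At every level, its ESS on $Q$ equals the ESS of source calibration on $P$.
\end{theorem}

For large samples, the right side of~\eqref{eq:main} is $2C_s\delta(\epsilon+\delta)$. This is the first-order bound $C_s\delta$ multiplied by $2(\epsilon+\delta)$. For a Lipschitz Bayes classifier under a sensing shift, the gap is $O(\rho^2)$.

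Since $\delta$ is measured after adaptation, the theorem also applies to large shifts that an adaptation method approximately undoes. This can be expressed through losses alone.

\begin{corollary}\label{cor:brier}
Under Assumption~\ref{as:density} and any sensing shift, let $\mathcal E_P=L_B(p)-L_B(\eta)$ and $\mathcal E_Q=\E\|p'(X')-\mathbf 1_Y\|_2^2-L_B(\eta)$. Then UPC satisfies
\[
\Delta\le7C_s(\mathcal E_P+\mathcal E_Q+\zeta_m^2)+\frac1{2(n+1)} .
\]
\end{corollary}

A guarantee at one level needs regularity near its threshold.

\begin{theorem}\label{thm:level}
Let Assumption~\ref{as:density} hold, and let $\|p'(X')-p(X)\|_\infty\le\delta_\infty$ a.s. Suppose that there are constants $b_0,b_1>0$ and $\bar\epsilon\ge0$ such that every subinterval $A$ of $[t_0,t_1]\subset(0,1)$ satisfies
\begin{gather*}
b_0|A|\le\textstyle\sum_y\Pr\{p_y(X)\in A\}\le b_1|A|,\\
\textstyle\sum_y\E\big[(|\pi_y-p_y(X)|-\bar\epsilon)\ind{p_y(X)\in A}\big]\le0 .
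\end{gather*}
Put
\[
w=2\delta_\infty+\frac K{b_0}\sqrt{\frac{\log m}m},\qquad \tau=b_1w(2\bar\epsilon+w)+\frac{2K}m,
\]
and $\omega_n(\alpha)=\Pr\{\hat t_\alpha\notin[t_0+w,t_1-w]\}$. Then UPC satisfies
\begin{equation}\label{eq:level}
\Big|\Cov(\alpha)-\frac k{n+1}\Big|\le\tau+\omega_n(\alpha).
\end{equation}
In particular, if $\alpha'>0$ and $\alpha'+\tau+\omega_n(\alpha')\le\alpha$, then UPC run at level $\alpha'$ has target coverage at least $1-\alpha$. If also $\bar\epsilon<t_0$, its ESS exceeds $\E N(\hat t_\alpha)$ by at most
\[
\frac{\alpha-\alpha'+1/(n+1)}{t_0-\bar\epsilon}+K\big(\omega_n(\alpha)+\omega_n(\alpha')\big).
\]
\end{theorem}

By Hoeffding's inequality, $\omega_n(\alpha)$ is exponentially small in $n$ whenever $F(t_1-w)<1-\alpha<F(t_0+w)$. For Lipschitz Bayes scores and large samples, nominal coverage over all sensing shifts of radius $\rho$ thus costs $O(\rho^2)$ in ESS. Theorem~\ref{thm:unique} shows that the cost is at least of order $\rho$ without target data.

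\subsection{Lower Bounds for All Label-Free Procedures}

A \emph{label-free procedure} maps the target marginal $Q_X$ to inclusion probabilities $c(x,y)\in[0,1]$. It may depend on $P$, $p$, and $\alpha$ in any way, and it need not threshold a score. Every finite-sample method without target labels defines such a map, by averaging over its data other than the test input.

Let $\Cov_Q$ and $\ESS_Q$ denote its coverage and ESS on the target $Q$. Fix $t$ with $F(t)=1-\alpha$. The \emph{regret} over a family $\mathcal S$ of shifts is
\begin{equation}\label{eq:regret}
R(\mathcal S)=t\,[\ESS_P-N(t)]+\sup_{\mathcal S}\,[1-\alpha-\Cov_Q].
\end{equation}
The first term charges for enlarging the sets when there is no shift. A bound $R(\mathcal S)\ge r$ has two consequences. A procedure that does not enlarge its sets has worst-case undercoverage at least $r$. A procedure that is valid on $\mathcal S$ has excess ESS at least $r/t$.

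\begin{theorem}\label{thm:minimax}
Let $\epsilon_0\in[0,1/8]$ and $\delta_0\in(0,1/8]$. There are a binary source, a map $p=p'$ with $C_s\le2$, and one sensing shift with $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$, on which every label-free procedure has
\[
R\ge\delta_0(\epsilon_0+\delta_0)/16\quad\text{for all }\alpha\in[1/16,1/2].
\]
\end{theorem}

Both terms of the rate $\delta(\epsilon+\delta)$ are therefore necessary. For Bayes scores, optimality holds source by source.

\begin{assumption}\label{as:regular}
$P_X$ is concentrated on a bounded, connected, open set $\Omega$ with Lipschitz boundary. Its density $f$ is continuous and positive on $\overline\Omega$. The posterior $\eta$ extends to a $C^1$ map on $\mathbb R^d$, and scores are given by $p=p'=\eta$.
\end{assumption}

Let $\Sigma_y=\{x\in\overline\Omega:\eta_y(x)=t\}$, and let $\mathcal H$ be $(d-1)$-dimensional Hausdorff measure. We call $t\in(0,1)$ \emph{regular} if some $\Sigma_y$ meets $\Omega$, each $\nabla\eta_y$ is nonzero on $\Sigma_y$, and the sets $\Sigma_y\cap\partial\Omega$ and $\Sigma_y\cap\Sigma_{y'}$, $y\ne y'$, are $\mathcal H$-null. Define
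\[
I_1=\sum_y\int_{\Sigma_y}f\,d\mathcal H,\qquad I_2=\sum_y\int_{\Sigma_y}f\,\|\nabla\eta_y\|_2\,d\mathcal H .
\]
Let $R_\rho$ be the regret over sensing shifts of radius at most $\rho$, and $R^{\rm all}_\rho$ the regret over all shifts of radius at most $\rho$. \emph{Population UPC} thresholds $\eta_y(x)$, randomizing on ties, so that $\ESS_Q=N(t)$. It does not use $\rho$.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as:regular} hold and let $t$ be regular. As $\rho\to0$:
\begin{enumerate}[$(i)$]
\item Population UPC has $R_\rho=(I_2+o(1))\rho^2$.
\item Every label-free procedure that does not depend on $\rho$ has $R_\rho\ge(I_2-o(1))\rho^2$. Procedures that depend on $\rho$ have $R_\rho\ge(I_2/4-o(1))\rho^2$.
\item Population UPC has $R_\rho^{\rm all}\le(2t(1-t)I_1+o(1))\rho$. Every label-free procedure that does not depend on $\rho$ has $R_\rho^{\rm all}\ge(\min\{t,1-t\}I_1-o(1))\rho$.
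\end{enumerate}
\end{theorem}

Under sensing shifts, UPC has the best possible constant, and knowing the radius gains at most a factor of four. If the corruption may read the label, a first-order loss is unavoidable. UPC is then within a factor of two of every procedure that is not given $\rho$.

\subsection{Uniqueness of Uniform Pseudo-Labels}

Let $S_u(x)=\#\{y:\eta_y(x)\ge u\}$. A \emph{pseudo-labeler} is a Markov kernel $\kappa(y\mid x)$, which may be tuned on the source. Put
\[
g_u(x)=\textstyle\sum_y\kappa(y\mid x)\ind{\eta_y(x)\ge u}.
\]
Pseudo-calibration with $\kappa$ at level $\beta$ uses the threshold $\sup\{u:\E_{Q_X}g_u\ge\beta\}$. The hard and entropy-gated pseudo-labels of~\cite{siahkali} are special cases.

\begin{theorem}\label{thm:unique}
Let Assumption~\ref{as:regular} hold and let $t$ be regular.
\begin{enumerate}[$(i)$]
\item Suppose that a procedure, which may depend on $\rho$, uses $Q_X$ only through the means of finitely many fixed bounded functions. Unless $S_t$ is $P_X$-a.e.\ an affine combination of them, $\liminf_{\rho\to0}R_\rho/\rho>0$. In particular, this lower bound holds for every source-only procedure.
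\item Pseudo-calibration with fixed $(\kappa,\beta)$ has $\liminf_{\rho\to0}R_\rho/\rho>0$ unless $g_t$ is $P_X$-a.e.\ a nonconstant affine function of $S_t$. This exception never occurs for $\kappa=\eta$.
\item Let $T$ be an open interval of regular thresholds. Suppose that, for each $t\in T$, pseudo-calibration with $\kappa$ at some level $\beta(t)$ has $R_\rho=o(\rho)$. Then there is a constant $\kappa_0>0$ such that $\kappa(y\mid x)=\kappa_0$ for $P_X$-a.e.\ $x$ and every $y$ with $\eta_y(x)\in T$.
\end{enumerate}
\end{theorem}

A second-order pseudo-labeler must therefore give the same probability to every label in the operating range, whatever its posterior. For $Q_X\ll P_X$, weighted CP with the exact density ratio has the same population threshold as $\kappa=\eta$ with $\beta=1-\alpha$. The proof uses only such targets, so weighted CP is also first order.

\section{Numerical Example}

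The following example can be solved in closed form. Let $K=2$, $X\sim\mathrm{Unif}[0,1]$, and $\eta_1(x)=x$. Let $p_1(x)$ be $x$ clipped to $[0,1]$, and $p_2=1-p_1$. We take $\alpha=0.09$, so that $t=0.3$. The sensor adds independent noise $Z=\pm\sigma/4$, with equally likely signs, and changes its gain:
\[
X'=\tfrac12+(1+\sigma)(X+Z-\tfrac12).
\]

For a target threshold $t'\in(0,1)$, put $u=\frac12-(\frac12-t')/(1+\sigma)$. When $\sigma/4\le u\le1-\sigma/4$, the ESS is $2(1-u)$ and the miscoverage is $u^2+\sigma^2/16$. Source calibration uses $t'=0.3$. Hard pseudo-calibration has ESS $0.91$, so $u=0.545$. Pseudo-labels drawn from $p(X')$ give $t'=0.3\sqrt{1+\sigma}$. UPC has $u=0.3$, so its deficit is exactly $\sigma^2/16$. Table~\ref{tab:ex} evaluates these formulas.

\begin{table}[t]
\centering
\caption{Population coverage (\%) at the nominal level of $91\%$.}
\label{tab:ex}
\begin{tabular}{ccccc}
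\toprule
$\sigma$ & Source Cal & Hard labels & Posterior labels & UPC\\
\midrule
0.05 & 90.40 & 70.28 & 89.96 & \textbf{90.98}\\
0.10 & 89.81 & 70.24 & 88.95 & \textbf{90.94}\\
0.20 & 88.64 & 70.05 & 86.99 & \textbf{90.75}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Conserving the expected set size turns the additive coverage bounds for pseudo-calibration into a product bound, which is quadratic in a sensing shift for Bayes scores. The rate is minimax optimal. At regular sources the constant is optimal too, and the pseudo-labels that achieve it are essentially unique. The gain requires a classifier with small excess loss and a small residual shift. When the shift destroys much of the label information, valid sets must grow, and UPC does not enlarge them. We have not evaluated the method on real data.

\appendix

\subsection{Proof of Lemma~\ref{lem:rank} and of~\eqref{eq:key}}

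Let $J(t)$ and $J^\circ(t)$ count the entries of $a$ and $a^\circ$ that are at least $t$. Both have mean $mN(t)$. Consider the $m\times K$ arrays $V^\circ=(p_y(X_j))$ and $V'=(p'_y(X'_j))$. Let $\bar V$ carry $a_i$ at the pair of rank $i$, so that its last row is $\bar p$. The rows of the three arrays are jointly exchangeable.

\emph{Part (i).} The entries of $\bar V$ are a permutation of $a$. By exchangeability, $\sum_y\Pr\{\bar p_y\ge t\}=\E J(t)/m=N(t)$.

Given all inputs, both observed and hidden, and all auxiliary randomness, $Y$ has law $\pi$. Hence $\Pr\{\bar p_Y\ge t\}=\sum_y\E[\pi_y\ind{\bar p_y\ge t}]$, and likewise for $F(t)$. This is~\eqref{eq:key} with $\lambda=0$. The coefficient of $\lambda$ vanishes by part~(i).

\emph{Part (ii).} Let $a'$ list the entries of $V'$ in decreasing order. Then $\|\bar V-V'\|=\|a-a'\|$ in Euclidean norm. The rearrangement inequality gives $\|a^\circ-a'\|\le\|V^\circ-V'\|$. Therefore
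\begin{align*}
\|\bar V-V^\circ\|&\le\|a-a'\|+\|V'-V^\circ\|\\
&\le\|a-a^\circ\|+2\|V'-V^\circ\|.
\end{align*}
Take $L^2$ norms, divide by $\sqrt m$, and use exchangeability.

\emph{Part (iii).} For $u,v\in[0,1]$,
\[
(u-v)^2\le|u^2-v^2|=\int_0^12t\,|\ind{u\ge t}-\ind{v\ge t}|\,dt .
\]
Since $a$ and $a^\circ$ are sorted, summing gives $\|a-a^\circ\|^2\le\int_0^12t|J(t)-J^\circ(t)|\,dt$. Each input contributes a number in $[0,M/t]$ to its count, with variance at most $M^2/(4t^2)$. Thus $\E|J(t)-J^\circ(t)|\le\sqrt{2m}\,M/(2t)$, and the first bound follows.

For the second, let $G$ be the CDF of $p_U(X)$, so that $G^{-1}$ is $(1/b)$-Lipschitz. Let $H$ and $H_\circ$ be the empirical CDFs of the values $G(a_i)$ and $G(a_i^\circ)$. They are i.i.d., so
\[
\zeta_m^2\le\frac K{b^2}\E\!\int_0^1\!(H^{-1}-H_\circ^{-1})^2\le\frac{2K}{b^2}\E\!\int_0^1\!(H^{-1}(v)-v)^2dv .
\]
The last integral equals $\int_0^1(H(u)-u)^2du$. Indeed, both equal the integral of $2|u-v|$ over the region between the graph of $H$ and the diagonal. Finally, $H(u)$ is an average of $m$ i.i.d.\ variables in $[0,1]$ with mean $u$. Its variance is at most $u(1-u)/m$, which integrates to $1/(6m)$.

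\subsection{Proof of Theorem~\ref{thm:total}}

Write $p_y=p_y(X)$ and take $\lambda=t$ in~\eqref{eq:key}. The indicators differ only for $t$ between $p_y$ and $\bar p_y$, and $|\pi_y-t|\le|\pi_y-p_y|+|p_y-t|$. Integrating over $t$ gives
\begin{align*}
\int_0^1|D(t)|\,dt&\le\sum_y\E\Big[|\pi_y-p_y|\,|\bar p_y-p_y|+\tfrac12(\bar p_y-p_y)^2\Big]\\
&\le\epsilon\bar\delta+\bar\delta^2/2,
\end{align*}
by the Cauchy--Schwarz inequality and Lemma~\ref{lem:rank}(ii).

The threshold $\hat t_\alpha$ is independent of $(\bar p,Y)$, so
\begin{equation}\label{eq:covD}
\Cov(\alpha)-k/(n+1)=\E D(\hat t_\alpha).
\end{equation}
Each $k\in[n+1]$ corresponds to an interval of levels of length $1/(n+1)$. The values $k\le n$ run through the $n$ calibration confidences, and $k=n+1$ contributes $D(0)=0$. Hence
\[
\int_0^1\E|D(\hat t_\alpha)|\,d\alpha=\frac n{n+1}\E|D(p_Y(X))|\le C_s\int_0^1|D| .
\]
Adding $\int_0^1|k/(n+1)-(1-\alpha)|\,d\alpha=1/(2(n+1))$ proves~\eqref{eq:main}. By independence and Lemma~\ref{lem:rank}(i), the ESS is $\E N(\hat t_\alpha)$.

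\subsection{Proof of Corollary~\ref{cor:brier}}

Given all inputs, $\mathbf 1_Y$ has mean $\eta(X)$. Hence $\mathcal E_P=\epsilon^2$ and $\mathcal E_Q=\E\|p'(X')-\eta(X)\|_2^2$, so $\delta\le\sqrt{\mathcal E_P}+\sqrt{\mathcal E_Q}$. It follows that
\[
\bar\delta(\epsilon+\bar\delta/2)\le\tfrac12(\epsilon+\bar\delta)^2\le\tfrac12\big(3\sqrt{\mathcal E_P}+2\sqrt{\mathcal E_Q}+\zeta_m\big)^2 .
\]
By the Cauchy--Schwarz inequality, this is at most $7(\mathcal E_P+\mathcal E_Q+\zeta_m^2)$.

\subsection{Proof of Theorem~\ref{thm:level}}

Fix $t\in[t_0+w,t_1-w]$ and let $\xi=w-2\delta_\infty$. Each of $J(t)-J^\circ(t+\xi)$ and $J^\circ(t-\xi)-J(t)$ is a sum of $2m$ independent terms with range of length $K$, and has mean at least $mb_0\xi$. By Hoeffding's inequality, each is negative with probability at most $\exp(-mb_0^2\xi^2/K^2)=1/m$. So, with probability at least $1-2/m$,
\[
J^\circ(t+\xi)\le J(t)\le J^\circ(t-\xi).
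\]

Work on this event. By exchangeability, all entries of $V'-V^\circ$ are at most $\delta_\infty$ in absolute value. If $p_y(X)>t+w$, every pair ranked at or before $(m,y)$ has $V^\circ$-entry at least $t+\xi$. The rank of $(m,y)$ is then at most $J(t)$, so $\bar p_y\ge t$. If $p_y(X)<t-w$, all $J^\circ(t-\xi)$ pairs with $V^\circ$-entry at least $t-\xi$ are ranked before $(m,y)$, so $\bar p_y<t$.

Using~\eqref{eq:key} with $\lambda=t$, we obtain
\begin{align*}
|D(t)|&\le\sum_y\E\big[|\pi_y-t|\ind{|p_y(X)-t|\le w}\big]+\frac{2K}m\\
&\le2b_1w\bar\epsilon+b_1w^2+2K/m=\tau .
\end{align*}
Since $|D|\le1$ everywhere, \eqref{eq:covD} gives~\eqref{eq:level}. Applying it at $\alpha'$ gives the coverage claim.

For $t_0\le u\le v\le t_1$,
\begin{align*}
F(u)-F(v)&=\textstyle\sum_y\E[\pi_y\ind{u\le p_y(X)<v}]\\
&\ge(t_0-\bar\epsilon)(N(u)-N(v)).
\end{align*}
Apply this to $\hat t_{\alpha'}\le\hat t_\alpha$ when both lie in $[t_0,t_1]$, and bound the difference in size by $K$ otherwise. The variable $F(\hat t_{\alpha'})-F(\hat t_\alpha)$ is nonnegative and has mean at most $\alpha-\alpha'+1/(n+1)$. This proves the ESS bound.

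\subsection{Proof of Theorem~\ref{thm:minimax}}

Let $\ell=1/\lfloor1/\delta_0\rfloor$, so that $\delta_0\le\ell\le\min\{1/8,9\delta_0/8\}$. Let $X=(Z,j)$ be uniform on $[0,1]\times\{0,1\}$, with $p_1=Z$ and $p_2=1-Z$. Cut layer $j$ at the points $(i+j/2)\ell$, $i\in\mathbb Z$. Call a block \emph{active} if it lies in $[1/8,7/8]$. Let $\chi$ equal $-1$ on the lower half of each active block, $+1$ on the upper half, and $0$ elsewhere. Set $\eta_1=Z+\epsilon_0\chi\in[0,1]$.

The shift redraws $Z$ uniformly in its block if the block is active, and does nothing otherwise. It is a sensing shift with $Q_X=P_X$, $\epsilon^2\le2\epsilon_0^2\,\E\chi^2$, and $\delta^2\le\ell^2/3\le\delta_0^2$. To ensure $\epsilon\le\epsilon_0$, we use the amplitude $\epsilon_1=\epsilon_0/\sqrt2$ in place of $\epsilon_0$ from now on, so that $\eta_1=Z+\epsilon_1\chi$. The reflection $Z\mapsto1-Z$ exchanges the two labels and preserves the construction. The density of $p_Y(X)$ is at most $2$.

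Fix $t\in[1/4,3/4]$. It lies in an active block of each layer. Let $d_j$ be its distance to the nearest cut in layer $j$, so that $d_0+d_1=\ell/2$. In layer $j$ we have $\int_t^1\chi\,dz=d_j$. Hence
\[
N(t)=2(1-t),\qquad F(t)=1-t^2+\epsilon_1\ell/2 .
\]
As $t$ varies, $\alpha=1-F(t)$ takes every value in $[1/16,1/2]$.

The target posterior $\eta'_1$ equals the block midpoint on active blocks and $z$ elsewhere. In layer $j$, this gives $\int_0^1(\eta_1'-t)_+dz=(1-t)^2/2-d_j^2/2$. Every procedure therefore satisfies
\begin{align*}
\Cov_Q-t\,\ESS_Q&\le\textstyle\sum_y\E(\eta'_y(X')-t)_+\\
&=(1-t)^2-(d_0^2+d_1^2)/2\\
&\le(1-t)^2-\ell^2/16 .
\end{align*}
Since $Q_X=P_X$, we have $\ESS_Q=\ESS_P$. Also $F(t)-tN(t)=(1-t)^2+\epsilon_1\ell/2$. Substituting in~\eqref{eq:regret} gives $R\ge\epsilon_1\ell/2+\ell^2/16\ge\delta_0(\epsilon_0+\delta_0)/16$.

\subsection{Proof of Theorem~\ref{thm:exact}}

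\emph{Two tools.} Let $c^*(x,y)=\ind{\eta_y(x)\ge t}$. For any shift, any output $c$, and any $\lambda$,
\begin{multline}\label{eq:pop}
1-\alpha-\Cov_Q+\lambda[\ESS_Q-N(t)]\\
=\textstyle\sum_y\E\big[(\ind{Y=y}-\lambda)(c^*(X,y)-c(X',y))\big].
\end{multline}
For a sensing shift, $\ind{Y=y}$ can be replaced by $\eta_y(X)$. With $\lambda=t$, the right side then becomes
\begin{equation}\label{eq:nonneg}
\textstyle\sum_y\E\big[|\eta_y(X)-t|\,|c^*(X,y)-c(X',y)|\big]\ge0 .
\end{equation}
Let $R_0\le R_\rho$ be the value of~\eqref{eq:nonneg} when $X'=X$. The level sets are $P_X$-null, so $R_0=0$ exactly when the output at $P_X$ equals $c^*$ a.e.

Next, put $z_y(x)=(\eta_y(x)-t)/\rho$. Let $\varphi(x,z)$ be bounded on $\overline\Omega\times\mathbb R$ and vanish for large $|z|$. Suppose that it is continuous at $(x,z)$ for $\mathcal H$-a.e.\ $x\in\Sigma_y$ and a.e.\ $z$. Then, as $\rho\to0$,
\begin{equation}\label{eq:slab}
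\frac{\E\varphi(X,z_y(X))}\rho\to\int_{\Sigma_y}\frac{f(x)}{\|\nabla\eta_y(x)\|}\int\varphi(x,z)\,dz\,d\mathcal H .
\end{equation}
To see this, cover the compact set $\Sigma_y$ by finitely many $C^1$ charts in which $\eta_y$ is a coordinate. Substitute $\eta_y=t+\rho z$ and apply dominated convergence, using $\mathcal H(\Sigma_y\cap\partial\Omega)=0$.

\emph{Upper bounds.} Population UPC always has ESS $N(t)$, so its regret is its worst coverage deficit. Let $t'$ be its threshold, and let $L$ bound all $\|\nabla\eta_y\|$ within distance one of $\Omega$. Regularity gives $N(u)>N(t)>N(u')$ for $u<t<u'$. For $\rho\le1$, each score moves by at most $L\rho$, and hence $|t'-t|\le L\rho$.

Take any sequence of shifts with $\rho\to0$. Passing to a subsequence, we may assume that $(t'-t)/\rho\to v$. Fix $\theta>0$, and write $z=z_y(X)$ and $r=\|\nabla\eta_y(X)\|+\theta$. By uniform continuity of the gradients, eventually
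\begin{equation}\label{eq:sandwich}
\ind{z>v+r}\le c(X',y)\le\ind{z\ge v-r}\quad\text{a.s.}
\end{equation}

For sensing shifts, use~\eqref{eq:pop} with $\lambda=t+2v\rho$. The term of label $y$ is $\rho\,\E[(z-2v)(\ind{z\ge0}-c(X',y))]$. By~\eqref{eq:sandwich}, it is at most $\rho\,\E\varphi$, where
\begin{align*}
\varphi={}&(z-2v)_+\ind{0\le z\le v+r}\\
&+(2v-z)_+\ind{v-r\le z<0}.
\end{align*}
Direct integration gives $\int\varphi\,dz=(r^2-v^2)_+\le r^2$. Applying~\eqref{eq:slab} and letting $\theta\to0$ yields $\limsup R_\rho/\rho^2\le I_2$.

For general shifts, use~\eqref{eq:pop} with $\lambda=t$. By~\eqref{eq:sandwich}, the term of label $y$ is at most the expectation of
\begin{multline*}
(1-t)\eta_y(X)\big(\ind{z\ge0}-\ind{z>v+r}\big)\\
+t(1-\eta_y(X))\big(\ind{z\ge v-r}-\ind{z\ge0}\big).
\end{multline*}
On $\Sigma_y$, its integral over $z$ is $t(1-t)[(v+r)+(r-v)]$. By~\eqref{eq:slab}, $\limsup R^{\rm all}_\rho/\rho\le2t(1-t)I_1$.

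\emph{Shifts that preserve $P_X$.} Fix $\theta\in(0,1)$, and let $\mu=\sum_y\mathcal H|_{\Sigma_y}$, a finite measure. For $\mu$-a.e.\ point, all sufficiently small closed balls centered there have three properties. They lie in $\Omega$, they meet exactly one level set $\Sigma_y$, and $e\cdot\nabla\eta_y\ge(1-\theta)\|\nabla\eta_y\|>0$ on them, where $e$ is the unit gradient at the center. All but countably many radii give a $\mu$-null boundary.

By the Vitali covering theorem for Radon measures~\cite[Theorem~2.8]{mattila}, a family of closed balls containing arbitrarily small balls centered at each point of a set has a disjoint countable subfamily covering $\mu$-almost all of that set. We can thus choose finitely many disjoint balls $B_i$ as above, with labels $y_i$ and directions $e_i$, that cover all but $\theta$ of the mass of $\mu$. On $B_i$, the function $c^*(\cdot,y)$ is constant for each $y\ne y_i$.

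For $x\in B_i$, put $x^+=x+\rho e_i$ and $\gamma(x)=e_i\cdot\nabla\eta_{y_i}(x)$. Define
\[
A_i=\{x\in B_i:x^+\in B_i,\ \eta_{y_i}(x)<t\le\eta_{y_i}(x^+)\}.
\]
The sets $A_i$ and $A_i+\rho e_i$ are all disjoint. Exchanging equal masses between $x\in A_i$ and $x^+$ is a shift of radius at most $\rho$ with $Q_X=P_X$, so it does not change the output of any procedure.

Uniformly on $B_i$, we have $z_{y_i}(x^+)=z_{y_i}(x)+\gamma(x)+o(1)$. Thus $A_i$ is the slab $-\gamma\le z_{y_i}<0$, up to an $o(1)$ change of its lower endpoint and a $\rho$-neighborhood of $\partial B_i$. For continuous $h$, \eqref{eq:slab} therefore gives
\begin{equation}\label{eq:swap}
\frac1\rho\int_{A_i}\!f\,h(x,z_{y_i})\,dx\to\!\int_{\Sigma_{y_i}\cap B_i}\!\frac f{\|\nabla\eta_{y_i}\|}\int_{-\gamma}^0\!h\,dz\,d\mathcal H .
\end{equation}

\emph{Lower bounds.} Consider a procedure that does not depend on $\rho$. If $R_0>0$, both claimed bounds are immediate. Otherwise its output at $P_X$ is $c^*$ a.e. Exchange the mass density $\psi(x)=\min\{f(x),f(x^+)\}$ independently of the label. The coverage falls by
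\[
\sum_i\int_{A_i}\psi(x)\,[\eta_{y_i}(x^+)-\eta_{y_i}(x)]\,dx .
\]
Since $\psi/f\to1$ uniformly, \eqref{eq:swap} shows that this equals
\[
\rho^2\sum_i\int_{\Sigma_{y_i}\cap B_i}\frac{f\gamma^2}{\|\nabla\eta_{y_i}\|}\,d\mathcal H+o(\rho^2).
\]
The coefficient tends to $I_2$ as $\theta\to0$. This proves the first claim of~(ii) and completes~(i).

For~(iii), exchange instead the mass density
\[
\min\{(1-\eta_{y_i}(x))f(x),\ \eta_{y_i}(x^+)f(x^+)\}.
\]
Move only examples with label $y_i$ from $x^+$, and only examples with other labels from $x$. The former lose their coverage, and the coverage of the latter is unchanged. By~\eqref{eq:swap} and $\theta\to0$, $\liminf R_\rho^{\rm all}/\rho\ge\min\{t,1-t\}I_1$.

Finally, let the output $c$ at $P_X$ be arbitrary. Select the mass density $\psi(x)$ at both $x$ and $x^+$, independently of the label, and send it to $x$ or $x^+$ by a fair coin. Again $Q_X=P_X$, so $R_\rho$ is at least~\eqref{eq:nonneg}. With $\bar c=\frac12[c(x,y_i)+c(x^+,y_i)]$, the selected mass contributes at least
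\begin{multline*}
\psi(x)\big[(t-\eta_{y_i}(x))\bar c+(\eta_{y_i}(x^+)-t)(1-\bar c)\big]\\
\ge\psi(x)\min\{t-\eta_{y_i}(x),\ \eta_{y_i}(x^+)-t\}.
\end{multline*}
This bound does not involve $c$. Since $\int_{-\gamma}^0\min\{-z,z+\gamma\}\,dz=\gamma^2/4$, \eqref{eq:swap} and $\theta\to0$ give the second claim of~(ii).

\subsection{Proof of Theorem~\ref{thm:unique}}

We use the following result~\cite[Theorem~1.2]{trillos}. Let $\Omega$ be bounded, connected, and open, with Lipschitz boundary. If two probability densities $f_1,f_2$ on $\Omega$ take values in $[1/\Lambda,\Lambda]$, then their $W_\infty$ distance is at most $C(\Lambda,\Omega)\|f_1-f_2\|_\infty$.

Note also that $S_t$ is not a.e.\ constant. It jumps by one across $\Sigma_y$ near any point of $\Omega$ that lies on $\Sigma_y$ and on no other level set.

\emph{Part (i).} Let $\phi$ be the residual of $S_t$ after projection in $L^2(P_X)$ onto the span of the constant function and the given functions. It is bounded, and $\E[\phi S_t]=\E\phi^2>0$. By the cited result, there is $h_0>0$ such that, for all small $\rho$, the law with density $(1-h_0\rho\phi)f$ is at $W_\infty$ distance less than $\rho$ from $P_X$. Drawing $X'$ given $X$ from a corresponding coupling, independently of $Y$, defines a sensing shift of radius at most $\rho$.

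This shift preserves the given means, so the procedure has the same output $c$ as at $P_X$. By~\eqref{eq:pop} and~\eqref{eq:nonneg}, $1-\alpha-\Cov_Q\ge t[N(t)-\ESS_Q]$. Hence
\begin{equation}\label{eq:first}
R_\rho\ge t[\ESS_P-\ESS_Q]=th_0\rho\,\E\Big[\phi(X)\sum_yc(X,y)\Big].
\end{equation}
Suppose that $R_\rho/\rho\to0$ along a sequence. Then $R_0\to0$ along it. Since $P_X\{\eta_y=t\}=0$, this forces $c\to c^*$ in $L^1(P_X)$. The expectation in~\eqref{eq:first} then tends to $\E\phi^2>0$, a contradiction.

\emph{Part (ii).} If the threshold at $P_X$ differs from $t$, then $R_0>0$ and the lower bound holds. Suppose that it equals $t$. The map $u\mapsto\E_{P_X}g_u$ is nonincreasing and continuous at $t$. Thus $\E_{P_X}g_t=\beta$, and $\E_{P_X}(g_t-g_u)>0$ for all $u>t$.

If $g_t$ is not a nonconstant affine function of $S_t$, then $S_t$ is not in the span of $1$ and $g_t$. Construct $Q$ as in part~(i), using the single function $g_t$. Then $\E_{Q_X}g_t=\beta$. Since $Q_X$ is equivalent to $P_X$ and $g_t\ge g_u$, we also have $\E_{Q_X}g_u<\beta$ for $u>t$. The threshold at $Q_X$ is therefore still $t$, and~\eqref{eq:first} gives $R_\rho\ge th_0\rho\,\E\phi^2$.

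Now let $\kappa=\eta$. Take a small ball in $\Omega$ that is centered on $\Sigma_y$ and meets no other level set. On this ball, $g_t=h+\eta_y\ind{\eta_y\ge t}$ for a $C^1$ function $h$. If $g_t$ were affine in $S_t$, then $h$ would be constant on one side of $\Sigma_y$ and $h+\eta_y$ on the other. At the center this gives $\nabla h=0=\nabla h+\nabla\eta_y$, which contradicts regularity.

\emph{Part (iii).} By part~(ii), $g_t=A(t)+B(t)S_t$ a.e.\ for each $t\in T$, with $B(t)\ne0$. Fix $t$, and let $s_1\ne s_2$ be values that $S_t$ takes with positive probability. As $u\to t$, the probability that some $\eta_y(X)$ lies between $u$ and $t$ tends to zero. So for $u$ near $t$, each event $\{S_u=S_t=s_i,\ g_u=g_t\}$ has positive probability. This gives $A(u)+B(u)s_i=A(t)+B(t)s_i$ for $i=1,2$. Hence $A$ and $B$ are locally constant, and so constant on $T$. Write $\kappa_0$ for the value of $B$.

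Subtracting, for a.e.\ $x$ and all rational $u<u'$ in $T$,
\[
\sum_{y:\,u\le\eta_y(x)<u'}\big(\kappa(y\mid x)-\kappa_0\big)=0 .
\]
By regularity and the coarea formula, $\{x\in\Omega:\eta_y(x)=\eta_{y'}(x)\in T\}$ is Lebesgue-null for $y\ne y'$. For a.e.\ $x$, we can therefore choose $u,u'$ to isolate any one label with $\eta_y(x)\in T$. Thus $\kappa(y\mid x)=\kappa_0$, and this nonzero constant is positive because it is a probability.

\end{document}
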